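\documentclass[a4paper,10pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}{\normalfont\textsc{Algorithm}}
\newtheorem{assumption}{Assumption A.\!\!}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eofproof}{\hfill$\square$}

\title{The Worst-Case Convergence Rate of Convex-Concave Linearization for BMIs, with Application to Static Output Feedback}
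\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An explicit convergence rate is proved for the convex-concave linearization method of Tran Dinh, Gumussoy, Michiels and Diehl for problems with bilinear matrix inequality (BMI) constraints. Consider $n$ variables and a $p\times p$ constraint, and put $N=\binom{n+p(p+1)/2}{n}$. If one accumulation point satisfies Robinson's condition, then the whole sequence converges to a stationary point at the rate $O(k^{-1/N^3})$. Neither a second order condition, nor finiteness of the KKT set, nor boundedness of the feasible set is needed. Conversely, for all $n\geq2$ and $p\geq4$ there is a problem on which the error is at least a constant times $k^{-1/N^{1/704}}$, for an open set of starting points. The worst-case exponent is thus $N^{-\Theta(1)}$ for every ratio of $n$ to $p$. The convergence theorem is applied to $\mathcal{H}_\infty$ static output feedback design.
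\end{abstract}

\section{Introduction}
Fixed-order controller design leads to the minimization of a convex function under bilinear matrix inequality (BMI) constraints, that is, constraints of the form $A_0+\sum_ix_iA_i+\sum_{i,j}x_ix_jA_{ij}\preceq0$. Tran Dinh \textit{et al} \cite{TGMD} proposed to write such a constraint as a difference of two matrix-convex mappings and to replace the second one by its tangent at the current iterate. Their main result \cite[Theorem 4.1]{TGMD} assumes a bounded feasible set and a strong second order condition for the subproblems. It states that accumulation points of the primal-dual sequence are KKT points, and that the whole sequence converges if there are finitely many KKT points. It gives no rate.

Dolgopolik \cite{Dol} analyzed the procedure for general cone constraints, and Lee and Hu \cite{LH} proved subsequential convergence for a variant with adjustable approximations. Bolte and Pauwels \cite{BP} showed that, under qualification conditions, bounded majorization-minimization sequences converge on semialgebraic problems at a rate $O(k^{-\gamma})$, with an unspecified $\gamma>0$. Later analyses of feasible methods \cite{LT,LP,YPL} express the rate through a Kurdyka--{\L}ojasiewicz exponent, which is known for special classes of problems. Xu \textit{et al} \cite{XPS} gave complexity bounds for a feasible method with conic constraints, and proved convergence of its iterates in the convex case. Explicit exponents for matrix inequalities have been derived from the gradient inequality of D'Acunto and Kurdyka \cite{DK}. In particular, Dinh and Pham \cite{DP} proved a gradient inequality for the largest eigenvalue of a $p\times p$ quadratic matrix in $n$ variables with exponent $1-1/(5\cdot12^{2n+p(n+1)-1})$. To our knowledge, the dependence of the rate of the method of \cite{TGMD} on $n$ and $p$ has not been determined.

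\vskip 0.1cm
\noindent\textbf{Contribution. }
Let $m$ be the number of independent entries of the constraint matrices, so that $m=p(p+1)/2$ for a single constraint, and put
\begin{equation*}
N:=\binom{n+m}{n},\qquad \delta:=\sum_{j\geq0}4^j\binom nj\binom mj\leq N^3 .
\end{equation*}
Theorem \ref{th:main} shows that a single accumulation point satisfying Robinson's condition forces convergence at the rate $O(k^{-1/(\delta-1)})$. The multipliers approach the multiplier set at an explicit rate as well. On a bounded feasible set where Robinson's condition holds, the method stops after $O(\varepsilon^{-1+1/\delta})$ iterations, uniformly in the starting point, whereas the descent inequality alone gives $O(\varepsilon^{-2})$. The theorem covers polynomial data of any degree.

Convergence with some exponent is what the framework of \cite{BP} leads one to expect. The new points are the size of the exponent and its optimality. The number $\delta$ is polynomial in $n$ for fixed $p$ and polynomial in $p$ for fixed $n$. Theorem \ref{th:lower} shows that no rate exponent larger than $N^{-1/704}$ is valid in general. Hence the reciprocal of the worst-case exponent is $p^{\Theta(p)}$ for $n=p$, and it is $2^{\Theta(p^2)}$ when $n$ is proportional to $p^2$, the proportion that occurs with Lyapunov matrix variables. For $p$ scalar constraints the same quantities are at most $2^{O(p)}$ and $p^{O(p)}$. The slow convergence in these ranges is therefore caused by the matrix structure.

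\vskip 0.1cm
\noindent\textbf{Outline of the paper. }
Section \ref{sec:pre} collects two inequalities. Section \ref{sec:prob} describes the problem and a factorized form of its Lagrange function. The convergence theorem is proved in Section \ref{sec:alg} and the lower bound in Section \ref{sec:low}. Section \ref{sec:app} treats $\mathcal{H}_\infty$ design. The proofs of three lemmas are deferred to the Appendix.

\section{Preliminaries}\label{sec:pre}
We write $\Sy^p$ for the symmetric $p\times p$ matrices, $\Sy^p_+$ for the positive semidefinite ones, and $X\circ Y:=\tr(XY)$. Norms are Euclidean, and $DG(x)^*$ is the adjoint of the derivative $DG(x)$. A mapping $G:\R^n\to\Sy^p$ is \textit{psd-convex} if $v^TG(\cdot)v$ is convex for each $v\in\R^p$. The letters $C$ and $c$ denote positive constants which may change from line to line.

We use three classical facts.
\begin{itemize}
\item[(F1)] \cite{Loj} If $g$ is real analytic near $y_0$, then for some $\eta>0$ one has $|g(y)-g(y_0)|\leq C\norm{\nabla g(y)}^{1+\eta}$ near $y_0$.
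\item[(F2)] \cite[\S\S3--4]{Chi} Let $Y$ be a complex analytic set of pure dimension $r$, let $\pi:Y\to\CC^r$ be the restriction of an affine map, and let $\zeta$ be an isolated point of $\pi^{-1}(0)$. Then $\pi$ restricts, on arbitrarily small open neighborhoods $U$ of $\zeta$ in $Y$, to a finite branched covering of a polydisc $P$ centered at $0$. The elementary symmetric functions of the values of a holomorphic function on the unbranched fibers extend holomorphically to $P$, and these fibers are dense in $U$.
\item[(F3)] \cite{MS} Consider $n+m$ polynomial equations on $\CC^n\times\CC^m$, the $i$-th having degree at most $a_i$ in the first group of variables and at most $b_i$ in the second. The number of isolated solutions is at most the coefficient of $\alpha^n\beta^m$ in $\prod_i(a_i\alpha+b_i\beta)$.
\end{itemize}

The first lemma turns a count of solutions into an exponent in (F1), which will allow us to exploit (F3). Its proof applies the characteristic polynomial method, used by P{\l}oski \cite{Plo} for isolated zeros, to the deformation to the normal cone \cite[Chapter 5]{Ful}.

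\begin{lemma}\label{le:grad}
Let $\ell$ be a polynomial on $\CC^\nu$ and $\delta\geq1$. Suppose that, for all $A\in\CC^{\nu\times\nu}$ and $b\in\CC^\nu$, the system $\nabla\ell(y)=Ay+b$ has at most $\delta$ isolated solutions. Then each $y_0$ has a neighborhood on which
\begin{equation}\label{eq:grad}
|\ell(y)-\ell(y_0)|\leq C\norm{\nabla\ell(y)}^{1+1/\delta}.
\end{equation}
\end{lemma}
\begin{proof}
The claim is trivial if $\nabla\ell(y_0)\neq0$, so assume $y_0=0$, $\ell(0)=0$ and $\nabla\ell(0)=0$. Applying (F1) to the real and imaginary parts of $\ell$ gives $|\ell|\leq C\norm{\nabla\ell}^{1+\eta}$ near $0$. If \eqref{eq:grad} fails, there are $y_j\to0$ with $|\ell(y_j)|>j\,t_j^{1+1/\delta}$, where $t_j:=\norm{\nabla\ell(y_j)}>0$. Along a subsequence, $\xi_j:=\nabla\ell(y_j)/t_j$ tends to some $\bar\xi$.

Let $Y$ be the closure of $\{(y,\xi,t)\in\CC^{2\nu+1}~|~t\neq0,~\nabla\ell(y)=t\xi\}$. It is an irreducible algebraic set of dimension $\nu+1$ which contains $\zeta:=(0,\bar\xi,0)$. Its section $Y\cap\{t=0\}$ has dimension at most $\nu$, so a generic linear map $\CC^{2\nu}\to\CC^\nu$ has finite fibers on that section. We may take this map of the form $\xi-Ay$. Then $\zeta$ is isolated in the zero fiber of
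\begin{equation*}
\pi:Y\to\CC^{\nu+1},\qquad \pi(y,\xi,t):=(\xi-\bar\xi-Ay,\;t).
\end{equation*}
Let $\pi:U\to P$ be a small covering as in (F2), with $e$ sheets. An unbranched fiber over a point $(w,t)$ with $t\neq0$ gives $e$ distinct solutions of $\nabla\ell(y)=t(Ay+\bar\xi+w)$. They are isolated because $U$ is open in $Y$. Hence $e\leq\delta$.

By (F2) we have $\ell^e+a_1(\pi)\ell^{e-1}+\dots+a_e(\pi)=0$ on $U$, where $a_i$ is holomorphic on $P$ and equals, up to sign, the $i$-th elementary symmetric function of the values of $\ell$ on a fiber. On $U$ we have $\norm{\nabla\ell}\leq C|t|$, hence $|\ell|\leq C|t|^{1+\eta}$, and so $|a_i(w,t)|\leq C|t|^{i+i\eta}$. Therefore $a_i$ is divisible by $t^{i+1}$. The usual bound for the roots of a monic polynomial now gives, near $\zeta$,
\begin{equation*}
|\ell|\leq2\max_{1\leq i\leq e}|a_i|^{1/i}\leq C|t|^{1+1/\delta}.
\end{equation*}
This is a contradiction at the points $(y_j,\xi_j,t_j)$, which tend to $\zeta$.
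\end{proof}

The second lemma is a form of Sturm's error bound \cite{Stu}. Its short proof is recalled in the Appendix.

\begin{lemma}\label{le:sturm}
Let $\mathcal{A}$ be a linear map of rank $r$ on $\Sy^p$, and let $\mathcal{M}:=\{\Lambda\succeq0~|~\mathcal{A}\Lambda=b\}$ be nonempty. On each bounded subset of $\Sy^p_+$ one has $\dist(\Lambda,\mathcal{M})\leq C\norm{\mathcal{A}\Lambda-b}^{2^{-s}}$, where $s:=\min\{r,p\}$.
\end{lemma}

\section{Problems with convex-concave matrix inequality constraints}\label{sec:prob}

\subsection{Formulation and regular points}
Following \cite{TGMD}, we consider
\begin{equation}\label{eq:P}
\left\{\begin{array}{cl}
\displaystyle\min_{x}&f(x)\\
\textrm{s.t.}&F_i(x):=G_i(x)-H_i(x)\preceq0,~i=1,\dots,l,\\
&x\in\Omega.
\end{array}\right.
\end{equation}
We collect the constraints in block diagonal mappings $F=G-H$. Multipliers $\Lambda$ have the same block structure, and $\D$ denotes the feasible set.

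\begin{assumption}\label{as:1}
The function $f:\R^n\to\R$ is convex, the mappings $G_i,H_i:\R^n\to\Sy^{p_i}$ are psd-convex, and all of them are twice continuously differentiable. The set $\Omega$ is given by a linear matrix inequality $F_0(x)\preceq0$ of size $p_0\geq0$. There is a \textit{strictly feasible} point, i.e. a point $x\in\Omega$ with $F(x)\prec0$.
\end{assumption}
We put $p:=\sum_{i=0}^lp_i$ and $m:=\sum_{i=0}^lp_i(p_i+1)/2$. For $d\geq2$, the problem is said to have \textit{degree $d$} if $f$ and the entries of $G$ and $H$ are polynomials of degree at most $d$. A BMI problem with a quadratic objective, decomposed as in \cite[Lemma 3.1]{TGMD}, has degree $2$.

The KKT condition of \eqref{eq:P} is
\begin{equation}\label{eq:KKT}
0\in\nabla f(x)+DF(x)^*\Lambda+N_\Omega(x),\quad x\in\D,\quad\Lambda\succeq0,\quad\Lambda\circ F(x)=0,
\end{equation}
where $N_\Omega(x):=\{w~|~w^T(z-x)\leq0,~\forall z\in\Omega\}$. Let $\mathcal{M}(x)$ be the set of $\Lambda$ satisfying \eqref{eq:KKT}. The point $x$ is \textit{stationary} if $\mathcal{M}(x)\neq\emptyset$.

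\begin{definition}\label{de:reg}
A point $x\in\D$ is \textit{regular} if Robinson's condition holds there, i.e. $F(x)+DF(x)(z-x)\prec0$ for some $z\in\Omega$.
\end{definition}
The regular points form a relatively open subset of $\D$. The following standard fact links regularity to the finiteness hypothesis of \cite{TGMD}.

\begin{lemma}\label{le:reg}
If $\mathcal{M}(x)$ is nonempty and bounded, then $x$ is regular.
\end{lemma}
\begin{proof}
If $x$ is not regular, separation gives $0\neq\Lambda'\succeq0$ with $\Lambda'\circ[F(x)+DF(x)(z-x)]\geq0$ for all $z\in\Omega$. Taking $z=x$ shows $\Lambda'\circ F(x)=0$, and then $-DF(x)^*\Lambda'\in N_\Omega(x)$. Thus $\mathcal{M}(x)+\tau\Lambda'\subseteq\mathcal{M}(x)$ for all $\tau\geq0$.
\end{proof}

\begin{remark}\label{re:omega}
The set $\Omega$ can be absorbed into $F$, even if it has no interior. Let $\bar x$ lie in its relative interior. If $F_0(\bar x)v=0$, then the affine function $v^TF_0(\cdot)v$ is nonpositive on $\Omega$ and vanishes at $\bar x$, so it vanishes on $\Omega$. Hence $F_0(\cdot)v=0$ on $\Omega$ and on its affine hull. We restrict the problem to this hull and compress $F_0$ to the range of $F_0(\bar x)$. This does not increase $n$, $p$ or $m$, does not change the multipliers, and achieves $F_0(\bar x)\prec0$.

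Now $N_\Omega(x)=\{DF_0^*\Lambda_0~|~\Lambda_0\succeq0,~\Lambda_0\circ F_0(x)=0\}$. We may therefore regard $F_0$ as one more block of $F$, with $H_0=0$, and complete each multiplier by a block $\Lambda_0$. Regular points stay regular, as one sees by moving $z$ slightly towards $\bar x$.
\end{remark}

\subsection{The factorized Lagrange function}
Suppose that $\Omega$ has been absorbed. Each block diagonal $\Lambda\succeq0$ can be written as $VV^T$ with $V$ block diagonal and lower triangular. Such a matrix $V$ has at most $m$ free entries. Define
\begin{equation}\label{eq:ell}
\ell(x,V):=f(x)+\tr\big(V^TF(x)V\big),\qquad
\delta_d:=\sum_{j=0}^{\min\{n,m\}}\binom nj\binom mj(2d)^j(d-1)^{n-j}.
\end{equation}
The idea of applying a polynomial gradient inequality to a function of both the variables and the multipliers appears in \cite{DP,LMP}.

\begin{lemma}\label{le:bezout}
If \eqref{eq:P} has degree $d$, then $\ell$ satisfies \eqref{eq:grad} near each point with $\delta=\delta_d$. Moreover, $\delta_d\geq5$ and $\delta_2\leq\min\{N^3,3^{n+m}\}$, where $N=\binom{n+m}{n}$.
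\end{lemma}
\begin{proof}
In the groups $(x,V)$, the components of $\nabla_x\ell$ have degrees at most $(d-1,2)$ and those of $\nabla_V\ell$ have degrees at most $(d,1)$. Subtracting affine functions preserves these bounds. The coefficient of $\alpha^n\beta^m$ in $((d-1)\alpha+2\beta)^n(d\alpha+\beta)^m$ is $\delta_d$, which is nondecreasing in $n$ and $m$. So (F3) and Lemma \ref{le:grad} apply. The terms $j=0,1$ give $\delta_d\geq5$. Setting $\alpha=\beta=1$ gives $\delta_2\leq3^{n+m}$. Finally, $\sum_j\binom nj\binom mj=N\geq2^{\min\{n,m\}}$, so $\delta_2\leq4^{\min\{n,m\}}N\leq N^3$.
\end{proof}

\section{The algorithm and its convergence rate}\label{sec:alg}

\subsection{The algorithm}
Let $E(y,x):=H(y)-H(x)-DH(x)(y-x)\succeq0$ be the linearization error, and let $M_k:=\rho_kQ_k^TQ_k\succeq0$ be the regularization matrix of \cite{TGMD}. The convex subproblem at $x^k$ is
\begin{equation}\label{eq:sub}
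\left\{\begin{array}{cl}
\displaystyle\min_{x}&f_k(x):=f(x)+\frac12(x-x^k)^TM_k(x-x^k)\\
\textrm{s.t.}&F(x)+E(x,x^k)\preceq0,\quad x\in\Omega.
\end{array}\right.
\end{equation}

\begin{algorithm}[\cite{TGMD}]\label{alg}{~}\\
\textbf{Initialization:} Take a strictly feasible point $x^0$.\\
\textbf{Iteration $k$:} Let $x^{k+1}$ solve \eqref{eq:sub}, and let $\Lambda^{k+1}$ be any associated multiplier.
\end{algorithm}
We write $\Delta^k:=x^{k+1}-x^k$. The stopping test of \cite{TGMD} is $\norm{\Delta^k}\leq\varepsilon$. For the analysis we let the iteration run forever.

\begin{assumption}\label{as:2}
There are $L,\sigma>0$ such that $\norm{M_k}\leq L$ and $f_k$ is strongly convex with parameter $\sigma$, for all $k$.
\end{assumption}
This holds if $f$ is strongly convex and the regularization is bounded, or if $\rho_k\equiv\rho>0$ and $Q_k\equiv Q$ is nonsingular. The next lemma gathers basic properties of the iteration and is proved in the Appendix.

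\begin{lemma}\label{le:basic}
Under Assumptions A\ref{as:1} and A\ref{as:2}:
\begin{itemize}
\item[$\mathrm{a)}$] Each subproblem has a unique solution $x^{k+1}\in\D$ and at least one multiplier $\Lambda^{k+1}\succeq0$, i.e.
\begin{equation}\label{eq:subKKT}
\begin{aligned}
&0\in\nabla f(x^{k+1})+M_k\Delta^k+[DG(x^{k+1})-DH(x^k)]^*\Lambda^{k+1}+N_\Omega(x^{k+1}),\\
&\Lambda^{k+1}\circ[F(x^{k+1})+E(x^{k+1},x^k)]=0.
\end{aligned}
\end{equation}
\item[$\mathrm{b)}$] For all $k$,
\begin{equation}\label{eq:desc}
f(x^k)-f(x^{k+1})\geq\tfrac\sigma2\norm{\Delta^k}^2.
\end{equation}
\item[$\mathrm{c)}$] For each compact set $\K$ of regular points there is $C$, independent of $x^0$ and $k$, such that $x^k\in\K$ implies $\norm{x^{k+1}}+\norm{\Lambda^{k+1}}\leq C$.
\end{itemize}
\end{lemma}

\subsection{Convergence analysis}
The key estimate says that short steps occur only near finitely many levels of $f$.

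\begin{lemma}\label{le:key}
Let Assumptions A\ref{as:1} and A\ref{as:2} hold, let \eqref{eq:P} have degree $d$, and put $\delta:=\delta_d$. For each compact set $\K$ of regular points there are a finite set $\mathcal{V}\subset\R$ and a constant $C$, independent of $x^0$ and $k$, such that
\begin{equation}\label{eq:key}
\dist\big(f(x^{k+1}),\mathcal{V}\big)\leq C\norm{\Delta^k}^{1+1/\delta}\qquad\text{whenever }x^k\in\K.
\end{equation}
\end{lemma}
\begin{proof}
We absorb $\Omega$ as in Remark \ref{re:omega}, which does not change the iterates. Let $x^k\in\K$, write $\Lambda^{k+1}=VV^T$ as above, and put $E^k:=E(x^{k+1},x^k)$. By Lemma \ref{le:basic} c), whose proof applies equally after the absorption, $y:=(x^{k+1},V)$ lies in a fixed compact set. Cover that set by finitely many neighborhoods on which \eqref{eq:grad} holds, and let $\mathcal{V}$ consist of the values of $\ell$ at their centers. Then $\dist(\ell(y),\mathcal{V})\leq C\norm{\nabla\ell(y)}^{1+1/\delta}$.

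Since $F(x^{k+1})+E^k\preceq0$, the second line of \eqref{eq:subKKT} gives $F(x^{k+1})V=-E^kV$. Consequently $\nabla_V\ell(y)$ is the lower triangular part of $-2E^kV$, and
\begin{equation*}
\ell(y)=f(x^{k+1})-\Lambda^{k+1}\circ E^k,\qquad
\nabla_x\ell(y)=-M_k\Delta^k-[DH(x^{k+1})-DH(x^k)]^*\Lambda^{k+1}.
\end{equation*}
Here $\Delta^k$ is bounded and $\norm{E^k}\leq C\norm{\Delta^k}^2$. Thus $\norm{\nabla\ell(y)}\leq C\norm{\Delta^k}$ and $|\ell(y)-f(x^{k+1})|\leq C\norm{\Delta^k}^2$, and \eqref{eq:key} follows.
\end{proof}

We can now state the convergence theorem. Part a) is the first assertion of \cite[Theorem 4.1]{TGMD} under fewer hypotheses. The improvement lies in parts b) and c).

\begin{theorem}\label{th:main}
Let Assumptions A\ref{as:1} and A\ref{as:2} hold, and let $\{(x^k,\Lambda^k)\}$ be generated by Algorithm \ref{alg}. In $\mathrm{b)}$ and $\mathrm{c)}$, let \eqref{eq:P} have degree $d$ and put $\delta:=\delta_d$.
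\begin{itemize}
\item[$\mathrm{a)}$] Each accumulation point of $\{(x^k,\Lambda^k)\}$ satisfies \eqref{eq:KKT}.
\item[$\mathrm{b)}$] For each compact set $\K$ of regular points there is $C$, independent of $x^0$, such that for all $\varepsilon>0$
\begin{equation}\label{eq:count}
\#\{k~|~x^k\in\K,~\norm{\Delta^k}>\varepsilon\}\leq C\varepsilon^{-1+1/\delta}.
\end{equation}
In particular, if $\D$ is bounded and all its points are regular, the stopping test holds at some $k\leq C\varepsilon^{-1+1/\delta}$.
\item[$\mathrm{c)}$] Suppose that $\{x^k\}$ has a regular accumulation point $x^*$. Then $x^*$ is stationary, $\{\Lambda^k\}$ is bounded, and
\begin{align}
\norm{x^k-x^*}\leq\sum_{j\geq k}\norm{\Delta^j}&=O\big(k^{-\frac1{\delta-1}}\big),\label{eq:ratex}\\
f(x^k)-f(x^*)&=O\big(k^{-\frac{\delta+1}{\delta-1}}\big),\label{eq:ratef}\\
\dist\big(\Lambda^k,\mathcal{M}(x^*)\big)&=O\big(k^{-\frac{1}{2^s(\delta-1)}}\big),\qquad s:=\min\{n+1,p\}.\label{eq:ratel}
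\end{align}
\end{itemize}
\end{theorem}
\begin{proof}
a) If $\{x^k\}$ has an accumulation point, the nonincreasing sequence $f(x^k)$ has a finite limit, so $\Delta^k\to0$ by \eqref{eq:desc}. Since $N_\Omega$ has a closed graph, we can pass to the limit in \eqref{eq:subKKT} along a convergent subsequence.

b) Consider the indices $k$ with $x^k\in\K$ and $\tau<\norm{\Delta^k}\leq2\tau$. By \eqref{eq:key}, the corresponding values $f(x^{k+1})$ lie in $\#\mathcal{V}$ intervals of length $C\tau^{1+1/\delta}$. By \eqref{eq:desc}, any two of them differ by at least $\sigma\tau^2/2$. So there are at most $C(1+\tau^{-1+1/\delta})$ such indices. Steps taken from $\K$ are uniformly bounded, so the term $1$ can be dropped after increasing $C$. Summing over $\tau=2^j\varepsilon$, $j\geq0$, proves \eqref{eq:count}. Multiplying the count by $2\tau$ and summing over $\tau=2^{-j}\varepsilon$, $j\geq1$, gives in addition
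\begin{equation}\label{eq:short}
\sum_{k:\;x^k\in\K,\;\norm{\Delta^k}\leq\varepsilon}\norm{\Delta^k}\leq C\varepsilon^{1/\delta}.
\end{equation}

c) Choose $\eta>0$ so that $\K:=\{x\in\D~|~\norm{x-x^*}\leq\eta\}$ consists of regular points. By \eqref{eq:count} and \eqref{eq:short}, the steps taken from $\K$ have finite total length. Choose $k_0$ such that $\norm{x^{k_0}-x^*}<\eta/2$ and the steps taken from $\K$ with $k\geq k_0$ have total length below $\eta/2$. By induction, $x^k\in\K$ for all $k\geq k_0$. Thus the sequence has finite length and converges to $x^*$. By Lemma \ref{le:basic} c) the multipliers are bounded, and $x^*$ is stationary by a).

Put $r_k:=f(x^k)-f(x^*)\geq0$. Letting $k\to\infty$ in \eqref{eq:key} shows $f(x^*)\in\mathcal{V}$. After increasing $k_0$, \eqref{eq:key} therefore reads $r_{k+1}\leq C\norm{\Delta^k}^{1+1/\delta}$ for $k\geq k_0$. Let $\varepsilon_k:=C_1k^{-\delta/(\delta-1)}$, with $C_1$ so large that the right side of \eqref{eq:count} is less than $k/2$ for $\varepsilon=\varepsilon_k$. If $k\geq2k_0$, some $j$ with $k_0\leq j<k$ has $\norm{\Delta^j}\leq\varepsilon_k$. Hence $r_k\leq r_{j+1}\leq C\varepsilon_k^{1+1/\delta}$, which is \eqref{eq:ratef}. Separating the steps of length at most $\varepsilon_k$ from the others and using \eqref{eq:short} and \eqref{eq:desc}, we get
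\begin{equation*}
\sum_{j\geq k}\norm{\Delta^j}\leq C\varepsilon_k^{1/\delta}+\frac1{\varepsilon_k}\sum_{j\geq k}\norm{\Delta^j}^2
\leq C\varepsilon_k^{1/\delta}+\frac{2r_k}{\sigma\varepsilon_k}\leq C\varepsilon_k^{1/\delta},
\end{equation*}
which is \eqref{eq:ratex}.

Finally, absorb $\Omega$. By \eqref{eq:subKKT}, $\Lambda^{k+1}$ satisfies the $n+1$ linear equations $DF(x^*)^*\Lambda=-\nabla f(x^*)$, $\Lambda\circ F(x^*)=0$ up to an error $O(\norm{x^k-x^*}+\norm{x^{k+1}-x^*})$. These equations involve only the diagonal blocks, so the block diagonal part of any positive semidefinite solution is a multiplier. Lemma \ref{le:sturm} and \eqref{eq:ratex} give \eqref{eq:ratel}.
\end{proof}

\begin{remark}
Suppose that there are finitely many KKT points and that $\{(x^k,\Lambda^k)\}$ has an accumulation point $(x^*,\Lambda^*)$. Then the convex set $\mathcal{M}(x^*)$ is $\{\Lambda^*\}$, and $x^*$ is regular by Lemma \ref{le:reg}. For polynomial data, part c) thus yields the primal-dual convergence asserted in \cite{TGMD}, with a rate. For real analytic data, the same proof with (F1) in place of Lemma \ref{le:bezout} gives b) and c) for some unspecified $\delta$.
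\end{remark}

\begin{remark}
Regularity cannot simply be omitted from c). Take $f(x)=x$, $\Omega=[-1,1]$, $G=0$, $H(x)=x^2$, $M_k=1$ and $x^0=1/2$. The linearized constraint is $x\geq x^k/2$, and $x^{k+1}=x^k/2\to0$, although the only KKT point is $(x,\Lambda)=(-1,0)$. The last assertion of \cite[Theorem 4.1]{TGMD} therefore also needs a condition at the limit. Its proof invokes Slater's condition for the subproblem, which at the limit is equivalent to regularity.
\end{remark}

\section{Optimality of the convergence rate}\label{sec:low}
In this section $\Omega=\R^n$, the objective is linear, and there is one constraint $F(x)\preceq0$ with entries of degree at most $2$. Such an $F$ always has a decomposition of degree $2$, for instance with $G(x)=\kappa\norm{x}^2I$ for large $\kappa$. Our examples encode a chain of equations of the type $u_{j+1}=u_j^r$, which is the classical source of large {\L}ojasiewicz exponents (see, e.g., \cite{BM,Kol}). The task is to fit a chain with about $\min\{n,p^2\}$ links and a large power $r$ into one quadratic matrix inequality.

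\subsection{Flat constraints}
\begin{definition}\label{de:flat}
Let $\omega\geq2$ be an integer. We call $F$ \textit{$\omega$-flat} if the variables can be split as $x=(u,Z)$, with $u=(t,w)$, $t\in\R$ and $Z\in\Sy^q$, and $F$ can be partitioned with a leading $q\times q$ block $F_{11}$, so that the following hold.
\begin{itemize}
\item[i)] $F_{12}(0)=0$, $F_{22}(0)\prec0$, and $R:=F_{11}-F_{12}F_{22}^{-1}F_{21}$ satisfies $R(x)=-Z+O(\norm{x}^2)$. If $q=p$, then $R=F$.
\item[ii)] Let $Z(u)$ be the local analytic solution of $R(u,Z)=0$, and put $\varphi(u):=\tr Z(u)$. Then $\varphi(u)>0$ for small $u\neq0$, the quadratic part of $\varphi$ is a positive definite form in $w$ alone, and $\varphi(t,\hat w(t))=O(t^{2\omega})$ for some $\hat w(t)$ tending to $0$ as $t\to0$.
\end{itemize}
\end{definition}
Flatness is preserved when $p$ is increased by appending a block $-I$. It is also preserved when $n$ is increased by appending variables $w'$ to $w$ and adding $\norm{w'}^2$ to the first diagonal entry of $F$.

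The next lemma shows that flatness slows down the algorithm itself. It is proved in the Appendix.

\begin{lemma}\label{le:slow}
Let $F$ be $\omega$-flat and $f(x)=\tr Z$. Then $0$ is a regular point and a strict local minimizer of \eqref{eq:P}. For each decomposition of degree $2$ and each $M_k\equiv M\succ0$, there is a nonempty open set of strictly feasible starting points for which $x^k\to0$ and, with $c>0$ depending on $x^0$,
\begin{equation*}
\norm{x^k}\geq c\,k^{-\frac1{2\omega-2}},\qquad\norm{\Delta^k}\geq c\,k^{-1-\frac1{2\omega-2}}\qquad(k\geq1).
\end{equation*}
\end{lemma}

\subsection{Large constraint matrices}
If each link of the chain occupies its own diagonal block, there is room for at most $p$ links. We let the links share rows instead: a single product of $r$ matrices produces the powers of $q^2$ variables, up to terms which are negligible along the chain. The pattern is adapted from the degenerations of matrix multiplication to diagonal tensors due to Strassen \cite{Str} and Vrana and Christandl \cite{VC}; see also \cite{CGZ}.

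\begin{lemma}\label{le:large}
For $q\geq1$ and $r\geq2$ there is an $r^{q^2}$-flat mapping with at most $2q^2$ variables and of size at most $qr^2$.
\end{lemma}
\begin{proof}
Number the pairs $(a,b)\in\{0,\dots,q-1\}^2$ by $j=1,\dots,J:=q^2$ so that the \textit{slope} $b-a$ is nondecreasing in $j$. The variables are $u\in\R^J$ and $Z\in\Sy^q$, and we set $u_{J+1}:=0$. Define
\begin{equation*}
I_0=I_r:=\{0,r,\dots,(q-1)r\},\qquad I_k:=\{0,1,\dots,(q-1)r\}\quad(0<k<r).
\end{equation*}
For the $j$-th pair put $i_k(j):=ra+k(b-a)\in I_k$. For $1\leq k\leq r$, let $A_k(u)\in\R^{I_{k-1}\times I_k}$ have the entry $u_j$ in position $(i_{k-1}(j),i_k(j))$ for each $j$, and zeros elsewhere. The positions are distinct, since a position determines first $b-a$ and then $a$. Let $X(u)\in\R^{I_0\times I_r}$ have the entry $u_{j+1}$ in position $(ra,rb)$. Put $W:=A_1\cdots A_r-X$, and let $W_j$ be its entry in position $(ra,rb)$.

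This entry of $A_1\cdots A_r$ is a sum over paths from $ra$ to $rb$. Each path contributes a product of $r$ variables whose slopes add up to $r(b-a)$. If all slopes equal $b-a$, the path is $i_0(j),\dots,i_r(j)$ and contributes $u_j^r$. Any other path has a slope larger than $b-a$, hence a factor $u_i$ with $i>j$. Therefore
\begin{equation}\label{eq:tri}
W_j=u_j^r-u_{j+1}+O\Big(\norm{u}\max_{i>j}|u_i|\Big)\quad(j<J),\qquad W_J=u_J^r.
\end{equation}
Let $t:=u_1$ and $w:=(u_2,\dots,u_J)$. By the implicit function theorem, the equations $W_1=\dots=W_{J-1}=0$ define a curve $w=\hat w(t)$ near $0$. On this curve, downward induction on $j$ in \eqref{eq:tri} gives $\max_{i>j}|u_i|=|u_{j+1}|$ and $u_{j+1}=(1+o(1))u_j^r$ for $j<J$. Hence $W_J=(1+o(1))t^{r^J}$ on the curve. In particular $W(u)\neq0$ for small $u\neq0$.

Define $F$ by its quadratic form in $z=(z_r,z_1,\dots,z_{r-1})$, $z_k\in\R^{I_k}$:
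\begin{equation*}
z^TF(u,Z)z:=-z_r^TZz_r-\sum_{k=1}^{r-1}\norm{z_k-A_{k+1}z_{k+1}}^2+\norm{A_1z_1-Xz_r}^2.
\end{equation*}
Its entries have degree at most $2$, its size is $q+(r-1)((q-1)r+1)\leq qr^2$, and $F(0)=\operatorname{diag}(0,-I)$. With $v_k:=z_k-A_{k+1}z_{k+1}$ and $P:=[A_1,\,A_1A_2,\,\dots,\,A_1\cdots A_{r-1}]$, the form equals $-z_r^TZz_r-\norm{v}^2+\norm{Pv+Wz_r}^2$. Maximizing over $v$ for small $u$ gives the Schur complement
\begin{equation*}
R=-Z+W^T(I-PP^T)^{-1}W.
\end{equation*}
So i) holds and $\varphi=(1+O(\norm{u}^2))\norm{W}^2$. The quadratic part of $\varphi$ is $\norm{w}^2$, and ii) holds with $\omega=r^J$.
\end{proof}

\subsection{Many variables}
When $n$ exceeds $p^2$, the extra variables can store intermediate powers, and each link needs only two entries of the matrix.

\begin{lemma}\label{le:many}
Let $p\geq3$, $r\geq1$ and $J:=\lfloor p(p-1)/4\rfloor$. There is an $(r+1)^J$-flat mapping of size $p$ with $Jr+1+p(p+1)/2$ variables.
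\end{lemma}
\begin{proof}
The variables are $u=(u_0,\dots,u_{Jr})$ and $Z\in\Sy^p$, and $t:=u_0$. Choose $2J$ distinct entries of $Z$ above the diagonal and call them $\alpha_j,\beta_j$, $j=1,\dots,J$. Put
\begin{equation*}
s_j:=u_{(j-1)r},\qquad y_j:=(u_{(j-1)r},\dots,u_{jr-1})^T,\qquad y_j':=(u_{(j-1)r+1},\dots,u_{jr})^T.
\end{equation*}
Let $T(u,Z)$ be the symmetric matrix with $\norm{y_j}^2$ in the position of $\alpha_j$, with $s_j\alpha_j-2y_j^Ty_j'$ in the position of $\beta_j$, with $u_{Jr}^2+\sum_j(\norm{y_j'}^2+s_j\beta_j)$ in position $(1,1)$, and with zeros in the other positions on or above the diagonal. Then $F:=T-Z$ satisfies i) with $q=p$. Solving $F=0$ successively for $\alpha_j$, $\beta_j$ and $Z_{11}$ gives
\begin{equation*}
\varphi(u)=u_{Jr}^2+\sum_{j=1}^J\norm{y_j'-s_jy_j}^2.
\end{equation*}
Its quadratic part is $u_{Jr}^2+\norm{w}^2$. The equations $y_j'=s_jy_j$ make each $u_i$ a positive power of $t$, with $u_{jr}=s_j^{r+1}$ and hence $u_{Jr}=t^{(r+1)^J}$. This proves ii).
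\end{proof}

\subsection{The lower bound}
\begin{theorem}\label{th:lower}
Let $n\geq2$, $p\geq4$, $N:=\binom{n+p(p+1)/2}{n}$ and $\beta:=N^{-1/704}$. There is a problem \eqref{eq:P} with $n$ variables, a linear objective and one $p\times p$ BMI constraint, which has a regular strict local minimizer $x^*$ with the following property. For each decomposition of degree $2$ and each $M_k\equiv M\succ0$, there is a nonempty open set of strictly feasible starting points for which $x^k\to x^*$ and
\begin{equation*}
\norm{x^k-x^*}\geq c\,k^{-\beta},\qquad\norm{\Delta^k}\geq c\,k^{-1-\beta}\qquad(k\geq1).
\end{equation*}
In particular, for small $\varepsilon$ the stopping test needs at least $c\,\varepsilon^{-1+\beta}$ iterations.
\end{theorem}
\begin{proof}
Since $2\omega-2\geq\omega$, it suffices by Lemma \ref{le:slow} to find an $\omega$-flat mapping with at most $n$ variables, size at most $p$ and $\omega\geq N^{1/704}$. With $a:=\min\{n,p^2\}$ and $b:=\max\{n,p^2\}$ we have
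\begin{equation*}
N\leq\binom{a+b}{a}\leq\big(3(a+b)/a\big)^a\leq(8b/a)^a.
\end{equation*}

Let $n\leq p^2$. Put $q:=\max\{1,\lfloor\sqrt n/4\rfloor\}$ and $r:=\lfloor\sqrt{p/q}\rfloor$. Then $n/64\leq q^2\leq n/2$, $p/q\geq4$, $r\geq2$ and $qr^2\leq p$. Moreover $r^2\geq r+1>\sqrt{p/q}\geq(p^2/n)^{1/4}$, so $r^{11}\geq8p^2/n$. Lemma \ref{le:large} gives $\omega=r^{q^2}\geq(8p^2/n)^{n/704}\geq N^{1/704}$.

Let $n>p^2$. Apply Lemma \ref{le:many} with $r:=\lfloor n/p^2\rfloor$. Since $p\geq4$, we have $p^2/8\leq J\leq p^2/4$, and the number of variables is at most $n/4+n/16+5n/8<n$. Since $(r+1)^4\geq8n/p^2$, we get $\omega=(r+1)^J\geq N^{1/32}$.
\end{proof}

\begin{corollary}\label{co:exp}
Let $n\geq2$ and $p\geq4$. Let $\gamma(n,p)$ be the supremum of all $\gamma$ such that $\norm{x^k-x^*}=O(k^{-\gamma})$ for every run as in Theorem \ref{th:main} $\mathrm{c)}$ on a problem of degree $2$ with $n$ variables and total constraint size $p$. Then
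\begin{equation*}
\binom{n+p(p+1)/2}{n}^{-3}\leq\gamma(n,p)\leq\binom{n+p(p+1)/2}{n}^{-1/704}.
\end{equation*}
\end{corollary}
\begin{proof}
Combine \eqref{eq:ratex}, Lemma \ref{le:bezout}, the inequality $m\leq p(p+1)/2$ and Theorem \ref{th:lower}.
\end{proof}

\section{Application to $\mathcal{H}_\infty$ controller design}\label{sec:app}
Consider the plant $\dot\xi=A\xi+B_1w+Bu$, $z=C_1\xi+D_{11}w+D_{12}u$, $y=C\xi$, with the static feedback $u=Ky$. Put $A_K:=A+BKC$ and $C_K:=C_1+D_{12}KC$. With nonstrict inequalities, the design problem of \cite[Section 5.4]{TGMD} is
\begin{equation}\label{eq:hinf}
\min_{K,X,\gamma}~\gamma\quad\textrm{s.t.}\quad
\begin{bmatrix}A_K^TX+XA_K&XB_1&C_K^T\\ B_1^TX&-\gamma I&D_{11}^T\\ C_K&D_{11}&-\gamma I\end{bmatrix}\preceq0,\quad X\succeq0.
\end{equation}
We take $\Omega=\{X\succeq0\}$. The feasible set is unbounded, since $\gamma$ can be increased, so \cite[Theorem 4.1]{TGMD} does not apply as stated.

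\begin{corollary}
Apply Algorithm \ref{alg} to \eqref{eq:hinf} from a strictly feasible point, with a decomposition of degree $2$ and $M_k\equiv M\succ0$. If the iterates have an accumulation point at which $A_K$ is Hurwitz, then they converge to this point, it is stationary, and \eqref{eq:ratex}--\eqref{eq:ratel} hold with $\delta=\delta_2$. If $\left[\begin{smallmatrix}A-\lambda I&B\\ C_1&D_{12}\end{smallmatrix}\right]$ has full column rank whenever $\operatorname{Re}\lambda\geq0$, then this conclusion holds unless the iterates tend to infinity in norm.
\end{corollary}
\begin{proof}
Let $(K,X,\gamma)$ be feasible with $A_K$ Hurwitz, and let $\hat X\succ0$ solve $A_K^T\hat X+\hat XA_K=-I$. For large $\hat\gamma$, the point $(K,\hat X,\hat\gamma)$ is strictly feasible. The constraint is affine in $(X,\gamma)$ for fixed $K$, so this point can serve as $z$ in Definition \ref{de:reg}. Theorem \ref{th:main} c) gives the first claim.

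For the second, let $(K,X,\gamma)$ be feasible, and suppose $A_Kv=\lambda v$ with $v\neq0$ and $\operatorname{Re}\lambda\geq0$. The Hermitian form of the large matrix in \eqref{eq:hinf} at $(v,0,0)$ is $2\operatorname{Re}\lambda\;v^*Xv\geq0$. So $(v,0,0)$ lies in its kernel, and $C_Kv=0$. The vector $(v,KCv)$ then contradicts the rank condition. Hence $A_K$ is Hurwitz at every feasible point.
\end{proof}

\section{Concluding remarks}
On polynomial problems, the convex-concave linearization method converges at an explicit rate as soon as it has one regular accumulation point. For BMI problems the worst-case exponent is now known up to a constant power, for all $n\geq2$ and $p\geq4$. We have not optimized the powers $3$ and $1/704$, and the exact value of $\gamma(n,p)$ remains open. The slow examples are general BMIs. Whether static output feedback problems can be equally slow is also open.

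\appendix
\section*{Appendix}
\subsection*{Proof of Lemma \ref{le:sturm}.}
We use induction on $s$. We may assume that $\mathcal{A}$ is onto $\R^r$ and that $\epsilon:=\norm{\mathcal{A}\Lambda-b}$ is small. The case $s=0$ is trivial. If $\mathcal{M}$ contains some $\bar\Lambda\succ0$, correct $\Lambda$ by $O(\epsilon)$ so that it satisfies the equations, and take a convex combination with $\bar\Lambda$ of weight $O(\epsilon)$. This gives $\dist(\Lambda,\mathcal{M})=O(\epsilon)$.

Otherwise, separation gives $y$ with $0\neq\mathcal{A}^*y\succeq0$ and $b^Ty=0$. Let $\Pi$ be the orthogonal projector onto the kernel of $\mathcal{A}^*y$. Since $\Lambda\circ\mathcal{A}^*y=O(\epsilon)$ and $\Lambda\succeq0$ is bounded, $\norm{\Lambda-\Pi\Lambda\Pi}=O(\sqrt\epsilon)$. All elements of $\mathcal{M}$ are supported on this kernel. The system restricted to such matrices has smaller size and smaller rank, so the induction hypothesis applies to $\Pi\Lambda\Pi$.
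\eofproof

\subsection*{Proof of Lemma \ref{le:basic}.}
If $x^k\in\D$, then $x^k$ is feasible for \eqref{eq:sub}. Strong convexity gives a unique solution, which lies in $\D$ because $E\succeq0$. It also gives $f(x^k)=f_k(x^k)\geq f_k(x^{k+1})+\frac\sigma2\norm{\Delta^k}^2$, and hence b).

Multipliers exist if the subproblem has a Slater point, i.e. $z\in\Omega$ with $F(z)+E(z,x^k)\prec0$. For $k=0$ take $z=x^0$. Suppose that $z$ is a Slater point at step $k$, and let $v\in\ker F(x^{k+1})$. Feasibility of $x^{k+1}$ for \eqref{eq:sub} forces $v^TE(x^{k+1},x^k)v=0$. Thus the nonnegative function $v^TE(\cdot,x^k)v$ vanishes at $x^{k+1}$ together with its gradient, which means $v^TE(\cdot,x^{k+1})v=v^TE(\cdot,x^k)v$. So $Y:=F(z)+E(z,x^{k+1})$ is negative definite on the kernel of $F(x^{k+1})\preceq0$. By a Schur complement, $(1-\tau)F(x^{k+1})+\tau Y\prec0$ for small $\tau>0$. Since $F+E(\cdot,x^{k+1})$ is psd-convex, $(1-\tau)x^{k+1}+\tau z$ is a Slater point at step $k+1$. This proves a).

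For c), it suffices by compactness to treat $x^k$ near a fixed regular point $\bar x$. Convexity of $f$ and \eqref{eq:desc} give $\norm{\Delta^k}\leq2\norm{\nabla f(x^k)}/\sigma$, so $x^{k+1}$ is bounded. Take $z$ from Definition \ref{de:reg} and put $z':=\bar x+\tau(z-\bar x)$. Then
\begin{equation*}
F(z')+E(z',\bar x)=(1-\tau)F(\bar x)+\tau[F(\bar x)+DF(\bar x)(z-\bar x)]+o(\tau)\prec0
\end{equation*}
for a small fixed $\tau>0$. Hence $F(z')+E(z',x^k)\preceq-cI$ for $x^k$ near $\bar x$. As $x^{k+1}$ minimizes the Lagrange function of \eqref{eq:sub} over $\Omega$, we obtain $c\tr\Lambda^{k+1}\leq f_k(z')-f_k(x^{k+1})\leq C$.
\eofproof

\subsection*{Proof of Lemma \ref{le:slow}.}
We work in a small neighborhood of $0$. There, $F\preceq0$ is equivalent to $R\preceq0$, the same holds for strict inequalities, and $(u,R)$ are analytic coordinates. In these coordinates $Z=Z(u)-R+O(\norm{x}\norm{R})$. So $f\geq\varphi(u)+\frac12\norm{R}$ on $\D$, and $0$ is a strict local minimizer. It is regular, since $F(0)+DF(0)z\prec0$ for $z=(0,\epsilon I)$ with small $\epsilon>0$.

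\textit{Step 1: The iteration map.}
Let $\hat R(y,x)$ be the Schur complement of $\hat F:=F(y)+E(y,x)$. With $h:=y-x$, the error $E$ is a quadratic form in $h$, and $F_{12}(0)=0$ gives
\begin{equation}\label{eq:Rhat}
\hat R(y,x)=R(y)+E_{11}(y,x)+O\big(\norm{h}^2(\norm{y}+\norm{h})\big).
\end{equation}
Consider the analytic system in $(y,\Gamma)\in\R^n\times\Sy^q$
\begin{equation}\label{eq:sys}
\nabla f+M(y-x)+D_y\hat R(y,x)^*\Gamma=0,\qquad\hat R(y,x)=0.
\end{equation}
For $x=0$ it is solved by $(0,I)$. Its linearization there is
\begin{equation*}
Ky+\hat M(y-x)+DR(0)^*\Gamma'=0,\qquad DR(0)y=0,
\end{equation*}
where $K:=\nabla^2(\tr R)(0)$ and $\hat M:=M+\nabla^2(\tr H_{11})\succ0$. The map $DR(0)$ is onto, its kernel is $\mathcal{T}:=\{Z=0\}$, and the restriction of the form $K$ to $\mathcal{T}$ is $\nabla^2\varphi(0)\succeq0$. So the linearization is nonsingular in $(y,\Gamma')$, and \eqref{eq:sys} has a local analytic solution $y=S(x)$, $\Gamma=\Gamma(x)\succ0$.

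Put $T:=\left[\begin{smallmatrix}I\\-\hat F_{22}^{-1}\hat F_{21}\end{smallmatrix}\right]$. At this solution $\hat F\preceq0$, $\hat FT=0$ and $D_y\hat R\,v=T^T(D_y\hat F\,v)T$ for all $v$. Hence $S(x)$ and $T\Gamma T^T$ satisfy the KKT condition of the convex subproblem at $x$, and $x^{k+1}=S(x^k)$ whenever $x^k$ is near $0$.

From now on we use the inner product defined by $\hat M$. Then $DS(0)=(I+\hat K)^{-1}\Pi$, where $\Pi$ is the orthogonal projector onto $\mathcal{T}$ and $\hat K\succeq0$ is the operator on $\mathcal{T}$ representing $K$. By ii), $\ker\hat K$ is the $t$-axis. So $DS(0)$ is self-adjoint, fixes the $t$-axis, and has norm less than $1$ on its orthogonal complement $\mathcal{E}$.

\textit{Step 2: An almost fixed curve.}
Let $w(t)$ be the analytic solution of $\nabla_w\varphi(t,w)=0$. It minimizes $\varphi(t,\cdot)$ over a fixed small ball, and $w'(0)=0$. By ii), $\psi(t):=\varphi(t,w(t))$ is positive for $t\neq0$ and is $O(t^{2\omega})$. Hence $\psi'$ vanishes at $0$ to a finite order $\mu\geq2\omega-1$. Put $u(t):=(t,w(t))$ and $g(t):=(u(t),Z(u(t)))$. Then $g'(0)$ spans the $t$-axis.

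For any fixed $\Gamma$, differentiating $\varphi(u)=(f+\Gamma\circ R)(u,Z(u))$ gives
\begin{equation}\label{eq:chain}
\nabla\varphi(u)=\big[\,I,~DZ(u)^*\big]\big(\nabla f+DR(u,Z(u))^*\Gamma\big),
\end{equation}
with Euclidean gradients and adjoints. Choose $\Gamma_t=I+O(t)$ so that the $Z$-component of $\nabla f+DR(g(t))^*\Gamma_t$ vanishes. By \eqref{eq:chain}, its $u$-component is $(\psi'(t),0)$. By \eqref{eq:Rhat}, $(g(t),\Gamma_t)$ therefore solves \eqref{eq:sys} for $x=g(t)$ up to an error $O(|t|^\mu)$. Since the Jacobian is nonsingular,
\begin{equation}\label{eq:almost}
S(g(t))=g(t)+O(|t|^\mu).
\end{equation}

We also need a lower bound on the step. Let $y=S(x)$ have $u$-component $(t,w)$. By \eqref{eq:Rhat} and \eqref{eq:sys}, both $R(y)$ and $\nabla f+DR(y)^*\Gamma(x)$ are $O(\norm{y-x})$. So \eqref{eq:chain} gives $\nabla\varphi(t,w)=O(\norm{y-x})$. Moreover, $\norm{\nabla_w\varphi(t,w)}\geq c\norm{w-w(t)}$ and $|\partial_t\varphi(t,w)-\psi'(t)|\leq C\norm{w-w(t)}$. Hence
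\begin{equation}\label{eq:steplow}
|t|^\mu\leq C|\psi'(t)|\leq C\norm{S(x)-x}.
\end{equation}

\textit{Step 3: An invariant region.}
Introduce local coordinates $(\tau,v)\in\R\times\mathcal{E}$ by $x=g(\tau)+v$, and let $(\tau_+,v_+)$ be the coordinates of $S(x)$. By Step 1 and \eqref{eq:almost}, there are $\lambda<1$ and $C_0$ such that, near $0$,
\begin{equation*}
|\tau_+-\tau|\leq C_0(|\tau|^\mu+\norm{v}),\qquad\norm{v_+}\leq\lambda\norm{v}+C_0|\tau|^\mu.
\end{equation*}
Choose $\kappa$ with $\lambda\kappa+C_0<\kappa$, and let $\mathcal{O}:=\{\tau>0,~\norm{v}<\kappa\tau^\mu\}$. For $x\in\mathcal{O}$ close enough to $0$ we have $\tau_+=\tau+O(\tau^\mu)>0$ and $\norm{v_+}\leq(\lambda\kappa+C_0)\tau^\mu<\kappa\tau_+^\mu$. Thus
\begin{equation}\label{eq:inv}
S(x)\in\mathcal{O},\qquad\tau_+^{1-\mu}\leq\tau^{1-\mu}+C.
\end{equation}

\textit{Step 4: Conclusion.}
Take $\eta>0$ so small that all the above holds for $\norm{x}\leq2\eta$ and that $\norm{S(x)}\leq2\norm{x}$ there. Choose $\bar f>0$ with $f\geq\bar f$ on $\D\cap\{\eta\leq\norm{x}\leq2\eta\}$. The strictly feasible points $x^0\in\mathcal{O}$ with $\norm{x^0}<\eta$ and $f(x^0)<\bar f$ form an open set. It is nonempty, because points with $R\prec0$ accumulate at each $g(\tau)$.

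From such a point the iterates are feasible and $f$ does not increase, so they stay in $\{\norm{x}<\eta\}$. By \eqref{eq:inv} they stay in $\mathcal{O}$, and $\tau_k\geq ck^{-1/(\mu-1)}$ for $k\geq1$. On $\mathcal{O}$ near $0$, both $\norm{x}$ and the coordinate $t$ are comparable to $\tau$. Hence $\norm{x^k}\geq ck^{-1/(\mu-1)}$, and \eqref{eq:steplow} gives $\norm{\Delta^k}\geq c\tau_{k+1}^\mu\geq ck^{-\mu/(\mu-1)}$. Finally, $\Delta^k\to0$ by \eqref{eq:desc}, so $\tau_k\to0$ and $x^k\to0$. Since $\mu-1\geq2\omega-2$, the lemma follows.
\eofproof

\end{document}
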